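# Sharp Bounds without Duality: The Limits of Generalized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds in partially identified models are usually obtained by replacing an optimization over latent objects with a dual program in the distribution of the data, and then estimating that program. We show that, with a continuous treatment, neither step is possible in general in the three standard instrumental variable (IV) models. In the median IV model, we construct two piecewise polynomial densities such that the sharp bound along their mixtures is not a Borel function of the mixing weight. No dual program, system of moment inequalities or pointwise consistent estimator is sharp there. The same holds in the mean IV model, where completeness is not a Borel property of a smooth density, and in the Balke–Pearl model, whose testable implications cannot be characterized by inequalities. For a median model of dose response, we classify all Borel parameter spaces: the sharp bound is consistently estimable if and only if the space is compact, and Borel if and only if it is σ-compact. In the median model, the tightest bound available to uniformly valid inference is the value of a generalized optimal transport problem.

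## 1. Introduction

Sharp bounds on a partially identified parameter are defined by optimizing over unobserved objects, such as a latent distribution or a structural function. Much of the theory of partial identification consists of eliminating these objects. Linear programming duality does so in discrete models (Balke and Pearl, 1997). Transport duality, random sets and entropy methods do so in large classes of continuous ones (Galichon and Henry, 2011; Beresteanu et al., 2011; Schennach, 2014). The outcome is a minimization problem, or a system of inequalities, that involves only the distribution of the data and can be estimated.

The generalized optimal transport (GOT) framework of Voronin (2025) extends this approach to any combination of identified marginals and (conditional) independence restrictions. It has two standing requirements. All variables must have compact support, and one side of each independence restriction must have an identified distribution, jointly with the conditioning variables. One might expect a more elaborate, possibly nonconvex, method to deliver sharp bounds without these requirements.

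This paper shows that no such method exists. The identification requirement can be dropped for unconditional independence. But after adding one conditional independence restriction that violates it, or one unbounded variable, the sharp bound may fail to be a Borel function of the distribution of the data. Such a bound has no dual representation, convex or not, and no pointwise consistent estimator.

The failure occurs in standard models and with elementary data. Consider the restriction $P[Y\le g(D)\mid Z]=1/2$. We construct two nearly uniform, piecewise polynomial densities $p_0,p_1$ such that $g=0$ satisfies the restriction under every mixture $(1-t)p_0+tp_1$. For $t$ outside an explicit non-Borel set, it is the only measurable solution. For $t$ in that set, there are continuous solutions with nonzero slope. The weight $t$ can be estimated at rate $\sqrt n$, while the sharp bound on the slope cannot be estimated at all.

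Two other IV models behave in the same way. In the mean IV model, the set on which completeness fails along a smooth one-parameter family of densities can be any analytic set. In the Balke–Pearl model with a real-valued treatment, the set of distributions compatible with a valid instrument is not Borel. The problem of describing the testable implications of that model, which goes back to Pearl (1995), therefore has no general solution by inequalities.

We then ask which assumptions restore the usual theory. In a median model of dose response, the answer is complete. The sharp bound can be estimated if and only if the parameter space for $g$ is compact, and it is Borel if and only if the space is σ-compact. We also show that, without such assumptions, a GOT relaxation is the tightest bound that a uniformly valid procedure can report.

The closest earlier results concern testing. Canay et al. (2013) show that completeness and related identification conditions admit no nontrivial uniformly valid test. Shah and Peters (2020) prove the same for conditional independence, and Boeken et al. (2026) and Sutherland (2026) study its pointwise testability; see also Dembo and Peres (1994). These results limit what can be inferred from a sample, whereas the failure of duality persists when the distribution is known. For the IV model, Bonet (2001) and Kédagni and Mourifié (2020) extend Pearl's inequalities, and Boushehrian et al. (2026) bound the complexity of sharp descriptions in the discrete case. Gunsilius (2021) shows that there are no testable implications when the treatment is atomless given the instrument. Costa and Gunsilius (2026) estimate bounds with continuous treatments under regularity conditions. Chesher and Rosen (2017) characterize identified sets of entire structures, and our results concern their projections on a scalar parameter. Compact parameter spaces are a standard sufficient condition (Newey and Powell, 2003; Santos, 2012), which can be relaxed under point identification (Chen and Pouzo, 2012).

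Our tools come from descriptive set theory (Kechris, 1995). The explicit non-Borel set below is in the style of Lusin's (1927) example, and the tree constructions resemble those used for sets of uniqueness (Kechris and Louveau, 1987).

Section 2 gives the setup and treats unconditional independence. Section 3 contains the impossibility theorems. Section 4 characterizes the cases in which estimation is possible. Proofs are in the appendices.

## 2. Setup and identification

Let $W$ be the observed vector, with values in a compact subset of a Euclidean space. Let $\mathcal P$ be the set of Borel probability measures on that subset, with the weak topology. A model is a collection of structures, each of which generates a law $P\in\mathcal P$ and a value $\theta$ of a scalar parameter. Let $\Gamma$ be the set of pairs $(P,\theta)$ so generated. The identified set and the sharp upper bound are
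$$\Theta(P)=\{\theta:(P,\theta)\in\Gamma\},\qquad \beta(P)=\sup\Theta(P).$$
We call $P$ *compatible* with the model if $\Theta(P)\ne\emptyset$. In GOT, a structure is the law $Q$ of a vector $T$ that contains $W$, and $\theta=\mathbb E_Q[b(T)]$.

### 2.1. Examples

In each example $W=(Y,D,Z)$ consists of an outcome, a treatment and an instrument.

**Example 2.1 (Median IV).** Following Chernozhukov and Hansen (2005) and Horowitz and Lee (2007), suppose that
$$P[Y\le g(D)\mid Z]=1/2\quad\text{a.s.}\tag{1}$$
Here $Y\in[-2,2]$, and $g$ belongs to a class $\mathcal G$ of measurable functions with values in $[-1,1]$.

Suppose $\mathcal G$ contains all such functions and $Y$ has a density given $(D,Z)$. The model can then be written in terms of $T=(Y,D,Z,G,G',S)$. The support restrictions are $G=G'\in[-1,1]$, $S\in\{0,1\}$ and $(2S-1)(G-Y)\ge0$. The variable $S$ is a fair coin independent of $Z$, and
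$$G\perp\!\!\!\perp G'\mid D.\tag{2}$$
Condition (2) says that $G=g(D)$. It is the only restriction outside GOT, because the law of $(G,D)$ is not identified.

**Example 2.2 (Mean IV).** Following Newey and Powell (2003), suppose that $\mathbb E[Y-g(D)\mid Z]=0$ with $g\in\mathcal G$, and let $\theta=\mathbb E[w(D)g(D)]$ for a known weight $w$. *Completeness* holds if $g=0$ is the only integrable function with $\mathbb E[g(D)\mid Z]=0$. The restriction is linear in the law of $(Y,D,Z,G)$ when written as $G\perp\!\!\!\perp(Y,Z)\mid D$ and $\mathbb E[Y-G\mid Z]=0$, with $g(D)=\mathbb E[G\mid D]$. If $|G|\le1$, this is a GOT problem. If $G$ is merely integrable, compact support fails.

**Example 2.3 (Balke–Pearl).** Suppose that $D=h(Z,U)\in[0,1]$ and $Y=g(D,U)\in\{0,1\}$. Here $U$ is an arbitrary random element independent of $Z\in[0,1]$, and $g,h$ are jointly measurable. The parameter is the mean potential outcome $\theta=\mathbb E[g(1,U)]$. If $D$ and $Z$ are restricted to finite sets, $\beta$ is the value of a linear program.

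### 2.2. Duals and estimators

**Definition.** Let $\mathcal D\subseteq\mathcal P$ be a class of compatible laws. In i) and ii), $\Xi$ may be any Polish space and $L$ any Borel function with values in $[-\infty,\infty]$.

i) $\beta$ *has a dual* on $\mathcal D$ if $\beta(P)=\inf_{x\in\Xi}L(P,x)$ for all $P\in\mathcal D$.

ii) $\Theta$ is *characterized by inequalities* on $\mathcal D$ if $\Theta(P)=\{\theta:L(P,\theta,x)\ge0\text{ for all }x\in\Xi\}$ for all $P\in\mathcal D$.

iii) $\beta$ is *estimable* on $\mathcal D$ if there are Borel functions $\hat\beta_n$ of $n$ i.i.d. observations that converge in probability to $\beta(P)$ under each $P\in\mathcal D$. It is *validly estimable* if, in addition, $\sup_{P\in\mathcal D}P^n[\hat\beta_n<\beta(P)]\to0$.

The first two notions are deliberately broad, since they serve in impossibility results. They cover Kantorovich duality, the dual program of GOT, Artstein's inequalities and continua of conditional moment inequalities. Neither convexity nor computability is required, and every Borel $\beta$ has a dual.

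A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. Borel sets are analytic, but the converse is false.

We say that a family $(P_t)_{t\in[0,1]}$ *encodes* a set $A\subseteq[0,1]$ if it is continuous in total variation and, for some $c>0$,
$$\Theta(P_t)=\{0\}\ \text{ for }t\notin A,\qquad \beta(P_t)\ge c\ \text{ for }t\in A.$$
Every member of such a family is compatible with the model.

**Lemma 2.1.** *Suppose $(P_t)$ encodes an analytic set $A$ that is not Borel. Then, on this family:*

*i) $\beta$ is not estimable and has no dual.*

*ii) If $c\in\Theta(P_t)$ for all $t\in A$, then $\Theta$ is not characterized by inequalities.*

*iii) Let $U_n$ be confidence bounds with $\liminf_nP_t^n[U_n\ge\beta(P_t)]\ge1-\alpha$ for every $t$. Then $\liminf_nP_t^n[U_n\ge c]\ge1-\alpha$ for uncountably many $t$ with $\Theta(P_t)=\{0\}$.*

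*The bound is also not estimable on any family that encodes $\mathbb Q\cap[0,1]$.*

### 2.3. Independence restrictions

The positive benchmark follows from a standard projection argument.

**Proposition 2.1.** *If $\Gamma$ is compact, then $\beta$ is validly estimable on the class of compatible laws. If $\Gamma$ is σ-compact, then $\beta$ is Borel.*

**Remark 2.1.** Independence of two subvectors of $T$ is preserved by weak limits. With compact support and a continuous cost, any collection of such restrictions therefore gives a compact $\Gamma$. Identification of one marginal makes the problem linear, but it is not needed for valid estimation.

## 3. Failure of duality and estimation

### 3.1. Conditional independence restrictions

Consider the numbers $t=\sum_{n\ge0}a_n5^{-n-1}$ with digits $a_n\in\{0,2,4\}$. The digits are determined by $t$. Let $t_n=\sum_{k\ge0}a_{n+k}5^{-k-1}$ be the $n$th tail, and define
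$$A^*=\{t:\ (t_n)_{n\ge0}\text{ has an infinite non-increasing subsequence in }[4/5,1]\}.$$

**Lemma 3.1.** *The set $A^*$ is analytic and not Borel.*

A *spline* is a function that is piecewise polynomial on finitely many polytopes, with all vertices and coefficients rational. The following is our main result.

**Theorem 3.1.** *In Example 2.1, let $D,Z\in[0,1]^2$ and $\theta=\mathbb E[D_1g(D)]$. For every $k\in\mathbb N$ and $\varepsilon>0$, there are a constant $c>0$ and two $C^k$ spline densities $p_0,p_1$ on $[-2,2]\times[0,1]^4$, within $\varepsilon$ of the uniform density in $C^k$ norm, with the following properties under $p_t=(1-t)p_0+tp_1$.*

*i) If $t\notin A^*$, then $g=0$ is the only measurable solution of (1) with values in $[-1,1]$, up to null sets.*

*ii) If $t\in A^*$, then every $\theta\in[-c,c]$ is attained by a continuous solution with values in $[-1,1]$.*

By Lemmas 2.1 and 3.1, we obtain the following.

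**Corollary 1.** *Suppose $\mathcal G$ contains all continuous functions with values in $[-1,1]$. On the segment from $p_0$ to $p_1$, the sharp bound has no dual and is not estimable, and the identified set is not characterized by inequalities.*

**Remark 3.1.** The researcher may know $p_0$ and $p_1$, both of which have finite descriptions. The only unknown is then $t$, which is an affine function of one observed moment. The complexity of $\beta$ is produced by the model itself.

**Remark 3.2.** In the proof, (1) becomes a system of functional equations. A nonzero solution must read the digits of $t$ and mark a non-increasing sequence of tails. Each unmarked step triples the frequency of an oscillation in $g$. A measurable function cannot oscillate infinitely fast, so there must be infinitely many marks.

### 3.2. Support restrictions

The next result shows that linearity does not help once compact support is dropped, or once continuity is imposed without a modulus.

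**Theorem 3.2.** *Let $A\subseteq[0,1]$ be analytic. In each of the following cases of Example 2.2, there are a smooth weight $w$ and a family of positive densities on $[-2,2]\times[0,1]^2$, jointly $C^\infty$ in $(t,y,d,z)$, that encodes $A$.*

*i) $\mathcal G$ consists of all integrable functions. In this case $\Theta(P_t)=\mathbb R$ for $t\in A$, and completeness holds if and only if $t\notin A$.*

*ii) $\mathcal G$ consists of all continuous functions with values in $[-1,1]$. In this case $\Theta(P_t)\supseteq[-1,1]$ for $t\in A$.*

**Remark 3.3.** By part i), no Borel criterion is necessary and sufficient for completeness, even among smooth positive densities on a square. This excludes every criterion built from derivatives, moments or singular functions by countably many limits and comparisons.

### 3.3. Unrestricted heterogeneity

Example 2.3 involves no choice of function space and no assumptions other than exclusion and independence.

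**Theorem 3.3.** *Let $A\subseteq[0,1]$ be analytic. There are families $(P_t)$ and $(P_t')$, continuous in total variation, under which $Z$ has a density and $(D,Y)$ takes at most four values given $Z$, such that in Example 2.3:*

*i) $\Theta(P_t)=\{0\}$ for $t\notin A$, and $\Theta(P_t)\supseteq[0,1/6]$ for $t\in A$.*

*ii) $P_t'$ is compatible with the model if and only if $t\in A$.*

*Consequently, the set of compatible laws is not Borel. Nor is it of the form $\{P:L(P,x)\ge0\text{ for all }x\in\Xi\}$ with $\Xi$ Polish and $L$ Borel.*

**Remark 3.4.** The theorem lies between the two known cases. With a finite treatment and instrument, the model is described by linear inequalities. With a treatment that is atomless given $Z$, it has no testable implications (Gunsilius, 2021). In Theorem 3.3, agents choose from a small menu of doses that varies with the instrument over a continuum.

## 4. Characterization of the estimable cases

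### 4.1. Parameter spaces

Let $\mathbb B$ be the space of measurable functions $(0,1)\to[-1,1]$ with the $L^2$ metric. We consider a dose that can be zero, full, or anything in between.

**Assumption 1.** In Example 2.1: i) $D,Z\in[0,1]$ and $\theta=g(1)$; ii) the values $g(0),g(1)\in[-1,1]$ are unrestricted, and the restriction of $g$ to $(0,1)$ lies in a non-empty Borel set $\mathcal G\subseteq\mathbb B$; iii) $\mathcal D$ consists of the compatible laws whose density with respect to $\lambda\otimes\mu\otimes\lambda$ is at most a fixed $\bar p\ge1$. Here $\lambda$ is Lebesgue measure and $\mu=\frac12\delta_0+\frac14\lambda+\frac14\delta_1$.

**Theorem 4.1.** *Suppose Assumption 1 holds.*

*i) $\beta$ is estimable on $\mathcal D$ $\iff$ $\beta$ is validly estimable on $\mathcal D$ $\iff$ $\mathcal G$ is compact.*

*ii) $\beta$ has a dual on $\mathcal D$ $\iff$ $\beta$ agrees on $\mathcal D$ with a Borel function $\iff$ $\mathcal G$ is σ-compact.*

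*iii) If $\mathcal G$ is not compact, every $F_\sigma$ subset of $[0,1]$ is encoded by a family in $\mathcal D$. If $\mathcal G$ is not σ-compact, every analytic subset is. The densities can be taken positive and jointly $C^\infty$ on each of the pieces $d=0$, $0<d<1$ and $d=1$.*

**Remark 4.1.** Closed Hölder balls and the class of non-decreasing functions are compact. The Lipschitz functions with an unspecified constant form a σ-compact class that is not compact. The space $\mathbb B$, its $C^k[0,1]$ elements for any $0\le k\le\infty$, and its strictly increasing elements are not σ-compact (Appendix C.2). Thus even infinite differentiability does not make the bound Borel.

### 4.2. The tightest uniformly valid bound

Return to the setting of Corollary 1. Replace (2) with its consequence $G\perp\!\!\!\perp(Y,Z)\mid D$, and let $\bar\beta(P)\ge\beta(P)$ be the resulting upper bound on $\mathbb E[D_1G]$. The law of $(Y,Z,D)$ is identified, so $\bar\beta$ is the value of a GOT problem. Let $\mathcal D_\ell$ be the set of compatible laws with an $\ell$-Lipschitz density.

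**Proposition 4.1.** *i) The bound $\bar\beta$ is validly estimable on $\mathcal D_\ell$.*

*ii) Suppose $P^n[U_n\ge\beta(P)]\ge1-\alpha$ for all $P\in\mathcal D_\ell$. Then $P^n[U_n\ge\bar\beta(P)]\ge1-\alpha$ for every $P\in\mathcal D_\ell$ whose density is positive and $C^1$, with Lipschitz constant less than $\ell$.*

Part ii) uses the closure argument of Canay et al. (2013).

**Remark 4.2.** The impossibility theorems concern claims made for every distribution in a class. They do not rule out results for almost every distribution, and $A^*$ itself is Lebesgue-null. Proposition 4.1 gives the practical conclusion: a researcher who requires uniform validity loses nothing by targeting the GOT relaxation.

# Appendices

## A. Identification

### A.1. Notation and cited results

Let $\Omega=\{0,1\}^{\mathbb N}$, with indices starting at $0$, and let $\Omega_\infty$ be the set of sequences with infinitely many ones. For a finite binary word $\sigma$, write $|\sigma|$ for its length and $\#\sigma$ for its number of ones. Write $\sigma\prec\omega$ if $\sigma$ is a prefix of $\omega$, and $\omega|n$ for the prefix of length $n$. We use the following facts from Kechris (1995).

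- **(F1)** (Suslin; Theorem 14.11.) An analytic set with analytic complement is Borel.
- **(F2)** (Baire; Theorem 24.14.) A pointwise limit of continuous real functions on $[0,1]$ has a point of continuity.
- **(F3)** (Lusin–Sierpiński; Theorem 27.12.) The well-orders do not form a Borel subset of the space of linear orders on $\mathbb N$.
- **(F4)** (Hurewicz; Theorem 21.18.) If an analytic subset $E$ of a Polish space is not $F_\sigma$, there is a Cantor set $K$ in that space such that $K\setminus E$ is countable and dense in $K$.
- **(F5)** (Section 14.A.) Every analytic $A\subseteq[0,1]$ is the projection of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$.

The space $\Omega_\infty$ is homeomorphic to $\mathbb N^{\mathbb N}$. Taking closures in (F5) gives a compact $C\subseteq[0,1]\times\Omega$ with
$$A=\{t:(t,\omega)\in C\text{ for some }\omega\in\Omega_\infty\}.\tag{3}$$
Every closed subset of a Euclidean space is the zero set of a smooth function with values in $[0,1]$. Let $\rho_\sigma$ be such a function for the compact set $\{t:(t,\omega)\in C\text{ for some }\omega\succ\sigma\}$. Since $C$ is closed,
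$$(t,\omega)\in C\iff\rho_{\omega|n}(t)=0\text{ for all }n\iff\rho_{\omega|n}(t)=0\text{ for infinitely many }n.\tag{4}$$

### A.2. Proof of Lemma 2.1

The probability under $P_t^n$ of any Borel event is continuous in $t$. If $\hat\beta_n$ is consistent, then $P_t^n[\hat\beta_n>c/2]\to\mathbf 1_A(t)$ for every $t$. Hence $A$ is Borel, and by (F2) it differs from $\mathbb Q\cap[0,1]$. This proves both claims about estimation.

If $\beta$ has a dual, then $[0,1]\setminus A=\{t:L(P_t,x)<c\text{ for some }x\}$ is analytic. By (F1), $A$ is Borel, a contradiction. For ii), apply the same argument to $\{t:L(P_t,c,x)<0\text{ for some }x\}$.

For iii), the set $\{t:\liminf_nP_t^n[U_n\ge c]\ge1-\alpha\}$ is Borel and contains $A$. If it exceeded $A$ by only a countable set, $A$ would be Borel. ∎

### A.3. Proof of Proposition 2.1

Let $(f_j)_{j\ge1}$ be dense in the unit ball of the continuous functions, and set $\varrho(P,P')^2=\sum_j2^{-j}(\mathbb E_Pf_j-\mathbb E_{P'}f_j)^2$. Then $\varrho$ metrizes $\mathcal P$, and the empirical measure satisfies $\mathbb E\varrho(\hat P_n,P)^2\le1/n$. Define
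$$\beta_\epsilon(P)=\sup\{\theta:(P',\theta)\in\Gamma,\ \varrho(P',P)\le\epsilon\}.$$
If $\Gamma$ is compact, each $\beta_\epsilon$ is upper semicontinuous, and $\beta_\epsilon\downarrow\beta_0=\beta$ as $\epsilon\downarrow0$.

Let $\epsilon_n=n^{-1/4}$ and $\hat\beta_n=\beta_{\epsilon_n}(\hat P_n)$. With probability at least $1-n^{-1/2}$ we have $\varrho(\hat P_n,P)\le\epsilon_n$. On that event $\beta(P)\le\hat\beta_n\le\beta_{2\epsilon_n}(P)$, which proves the first claim. If $\Gamma$ is σ-compact, $\beta$ is a countable supremum of upper semicontinuous functions. ∎

## B. Failure of duality and estimation

### B.1. Proof of Lemma 3.1

The set $A^*$ is the projection of a Borel set of pairs consisting of $t$ and a sequence of indices, so it is analytic.

Let $\mathcal V$ be the set of finite words over $\{0,2\}$ that end in $0$. Order it by comparing the words $v4$ lexicographically. This agrees with the lexicographic order of the sequences $v222\ldots$. Reading those in binary identifies $\mathcal V$ with the dyadic rationals in $(0,1)$, so the order is dense and has no endpoints.

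Fix an enumeration of $\mathcal V$, and let $\lhd$ be a linear order on $\mathbb N$. Choose $v_0,v_1,\ldots$ recursively, taking for $v_n$ the first word that keeps $m\mapsto v_m$ an order embedding of $(\{0,\dots,n\},\lhd)$. Let $t(\lhd)$ have the digits $4v_04v_14v_2\ldots$. The map $\lhd\mapsto t(\lhd)$ is continuous.

The tails in $[4/5,1]$ are those that begin with $4$, namely the numbers $\tau_n$ with digits $4v_n4v_{n+1}\ldots$. On digit sequences from $\{0,2,4\}$, the strict numerical and lexicographic orders agree. Hence $\tau_m<\tau_n$ if and only if $m\lhd n$.

Every infinite $\lhd$-descending sequence has a subsequence with increasing indices. So $t(\lhd)\in A^*$ if and only if $\lhd$ is not a well-order. By (F3), $A^*$ is not Borel. ∎

### B.2. Proof of Theorem 3.1

We proceed in six steps.

**Step 1: a system of equations.** For a function $u(s,x)$ on $(0,1)^2$ and $j\in\{0,1,2\}$, write
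$$u^+(s,x)=u(s/2,x),\qquad u^{[j]}(s,x)=u\big(s,\tfrac{j+x}3\big),\qquad u^\circ(s,x)=u\big(\tfrac{1+s}2,x\big).$$
Consider the following conditions on measurable real functions $R,X,M,F_1,F_2$. They are required a.e., for all $j$ and for $i=1,2$:
$$R^{[j]}=R,\quad X^{[j]}=X,\quad M^{[j]}=M,\quad R^+=R,\quad X^\circ=tR^\circ,\tag{5}$$
$$X(R-X)\ge0,\qquad\prod_{a\in\{0,2,4\}}(X^+-5X+aR)=0,\tag{6}$$
$$(5M-4R)(R-M)\ge0,\qquad R(M-M^+)\ge0,\tag{7}$$
$$F_1^2+F_2^2=R^2,\qquad(M-X)\big(F_i^{[j]}-(-1)^jF_i^+\big)=0.\tag{8}$$

**Step 2: a nonzero solution forces $t\in A^*$.** Where $R=0$, the first conditions in (6), (7) and (8) give $X=M=F_1=F_2=0$. So suppose that $R\ne0$ on a set of positive measure.

By (5) and the ergodicity of $x\mapsto3x\bmod1$, the functions $R,X,M$ depend only on $s$, up to null sets. Since $R^+=R$, we can choose $s\in(1/2,1)$ with $R(s)\ne0$ and $X(s)=tR(s)$, such that all conditions hold at $(2^{-n}s,x)$ for every $n$ and a.e. $x$. Put
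$$\xi_n=\frac{X(2^{-n}s)}{R(s)},\qquad m_n=\frac{M(2^{-n}s)}{R(s)},\qquad f_n(x)=\frac{(F_1+\mathrm iF_2)(2^{-n}s,x)}{R(s)}.$$
We have $\xi_0=t$. By (6), $\xi_n\in[0,1]$ and $\xi_{n+1}=5\xi_n-a_n$ with $a_n\in\{0,2,4\}$. Hence the $a_n$ are the digits of $t$, and $\xi_n=t_n$. By (7), $(m_n)$ is non-increasing and lies in $[4/5,1]$. It remains to show that $m_n=t_n$ infinitely often.

Otherwise there is an $n_0$ such that, by (8), for all $n\ge n_0$,
$$|f_n|=1,\qquad f_n\big(\tfrac{j+x}3\big)=(-1)^jf_{n+1}(x)\quad\text{a.e.}$$
Then $\int f_n=\frac13\int f_{n+1}$. These integrals are bounded, so they vanish for all $n\ge n_0$. The integral of $f_{n_0}$ over a triadic interval of length $3^{-r}$ equals $\pm3^{-r}\int f_{n_0+r}=0$. Thus $f_{n_0}=0$ a.e., contradicting $|f_{n_0}|=1$.

**Step 3: a continuous solution for $t\in A^*$.** Fix a subsequence as in the definition of $A^*$, and let $\nu(n)$ be its first index that is at least $n$. Set
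$$m_n=t_{\nu(n)},\qquad f_n(x)=\exp\big(\mathrm i\pi3^{\nu(n)-n}x\big),\qquad R(s)=\sin^2(\pi\log_2s).$$
For $s\in(2^{-n-1},2^{-n}]$, let $(X,M,F_1+\mathrm iF_2)=R(s)\,(t_n,m_n,f_n(x))$. These functions are bounded by $1$. They are continuous on the open square because $R(2^{-n})=0$.

Conditions (5)–(7) and the first part of (8) are immediate. If $\nu(n)=n$, then $m_n=t_n$. If $\nu(n)>n$, then $\nu(n+1)=\nu(n)$, and $f_n(\frac{j+x}3)=(-1)^jf_{n+1}(x)$ because powers of $3$ are odd. So the second part of (8) holds as well.

**Step 4: additive form.** Each condition reads $q=0$ or $q\ge0$, where $q$ is a homogeneous polynomial in finitely many functions $u\circ\phi$. Here $u$ is an unknown and $\phi$ is a rational affine map of the open square onto a subrectangle. The inequalities are quadratic, and $t$ appears only in a linear equation.

Replace each inequality by $q-V^2=0$, with a new unknown $V$. By polarization, a rational homogeneous polynomial of degree $e$ is a rational linear combination of $e$th powers of rational linear forms. In each nonlinear equation, name every such form by a new unknown, and add the linear equation that defines it. We obtain unknowns $u_1=R,u_2,\dots,u_N$ and finitely many equations of the form
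$$\sum_lc_l\,(u_{i_l}\circ\phi_l)^e=0,\tag{9}$$
with coefficients affine in $t$.

The new unknowns vanish a.e. when the old ones do. For the solution in Step 3, take $V=\sqrt q$. All unknowns are then continuous on the open square and bounded uniformly in $t$. Real multiples of solutions are again solutions.

**Step 5: a single function.** Divide $[0,1]^2$ into $N+2$ columns and two rows. The cells have charts $\Lambda_{ir}(s,x)=\big(\frac{i-1+s}{N+2},\frac{r+x}2\big)$, for $1\le i\le N+2$ and $r\in\{0,1\}$. Let $\zeta(s,x)=s(1-s)x(1-x)$.

Given $g$, put $u_{ir}=(g\circ\Lambda_{ir})/\zeta$. Impose (9) on $u_i=u_{i0}$, $i\le N$, and add the equations
$$u_{i1}=-u_{i0}\quad(i\le N),\qquad u_{N+1,r}=-R,\qquad u_{N+2,r}=R\quad(r=0,1).$$
The two rows cancel in each of the first $N$ columns. So, with $D$ uniform, every bounded solution satisfies
$$\mathbb E[g(D)]=0,\qquad\mathbb E[D_1g(D)]=(N+2)^{-2}\int\zeta R.\tag{10}$$

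If $t\notin A^*$, Step 2 shows that $g=0$ a.e. If $t\in A^*$, Step 3 gives a solution $g$ that is continuous on $[0,1]^2$, because $\zeta$ vanishes on the boundary of the square. This solution is bounded uniformly in $t$, and $\int\zeta R>0$ does not depend on $t$. Its multiples with values in $[-1,1]$ therefore attain every $\theta$ in a fixed interval $[-c,c]$.

Clearing the denominators, which are positive on the open square, turns the whole system into equations
$$E_j(g)(v):=\sum_lc_{jl}(t,v)\,g(\phi_{jl}v)^{e_j}=0\quad\text{for a.e. }v\in(0,1)^2,\qquad j=1,\dots,J.\tag{11}$$
The $c_{jl}$ are rational polynomials, affine in $t$. The $\phi_{jl}$ are invertible rational affine maps that send the square into itself.

**Step 6: the densities.** For real $z,v$, let $\kappa(z,v)=\big[(1-z)_+\,v_+\,(z-v)_+\big]^{k+1}$. This is a $C^k$ spline that vanishes unless $0<v<z<1$. For $z,v\in\mathbb R^2$, put
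$$K_j(z,v)=\kappa(Jz_1-j+1,\,v_1)\,\kappa(z_2,v_2).$$
These kernels are nonzero on disjoint strips in $z$, and all of them vanish at $z=0$.

Each $K_j$ defines an injective operator on bounded functions on $(0,1)^2$. Indeed, in one variable, $\int\kappa(z,v)h(v)\,dv$ is a positive multiple of the $(k+2)$-fold indefinite integral of $v^{k+1}h(v)$, for $0<z<1$. The same holds in each coordinate separately.

Let $\chi$ be a $C^{k+1}$ spline that equals $1$ on $[-1,1]$ and $0$ at $\pm2$. Define
$$a_t(y,d,z)=\chi(y)\sum_{j,l}y^{e_j}\,\frac{c_{jl}(t,\phi_{jl}^{-1}d)\,K_j(z,\phi_{jl}^{-1}d)}{|\det\phi_{jl}|},\qquad p_t=\tfrac14+\epsilon\,\partial_ya_t.$$
For a small rational $\epsilon>0$, $p_t$ is a positive $C^k$ spline within $\varepsilon$ of $1/4$ in $C^k$ norm, and it is affine in $t$. It integrates to one in $y$, so it is a density under which $(D,Z)$ is uniform. For $|g|\le1$, a change of variables gives
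$$P_t[Y\le g(D)\mid Z=z]=\tfrac12+\tfrac14\mathbb E[g(D)]+\epsilon\sum_j\int K_j(z,v)E_j(g)(v)\,dv.$$
The right side is continuous in $z$. If (1) holds, setting $z=0$ gives $\mathbb E[g(D)]=0$, and injectivity on each strip then gives (11). Conversely, (11) implies (10), and hence (1). So (1) is equivalent to (11), and Step 5 completes the proof. ∎

### B.3. Proof of Theorem 3.2

Take $C$ and $\rho_\sigma$ from (3) and (4). In each case we choose smooth functions $w_\sigma$ on $[0,1]$ such that the functionals $x_\sigma(g)=\int w_\sigma g$ have two properties.

(a) For every $g\in\mathcal G$ and every $\sigma$, $x_{\sigma0^n}(g)\to0$ as $n\to\infty$.

(b) For every $\omega\in\Omega_\infty$, there is $g_\omega\in\mathcal G$ with $\int g_\omega=0$ and $x_\sigma(g_\omega)=2^{-\#\sigma}\mathbf 1\{\sigma\prec\omega\}$.

Let $w=w_\emptyset$, and consider the equations
$$x_\sigma=x_{\sigma0}+2x_{\sigma1},\qquad\rho_\sigma(t)\,x_\sigma=0\qquad\text{for all }\sigma.\tag{12}$$

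**Step 1: solutions of (12).** If $t\in A$, choose $\omega\in\Omega_\infty$ with $(t,\omega)\in C$. Then $g_\omega$ satisfies (12), and $x_\emptyset(g_\omega)=1$.

Conversely, let $g\in\mathcal G$ satisfy (12) with some $x_\sigma\ne0$. Iteration gives $x_\sigma=x_{\sigma0^n}+2\sum_{r<n}x_{\sigma0^r1}$. By (a), $x_{\sigma0^r1}\ne0$ for some $r$. Repeating this produces an $\omega\in\Omega_\infty$ with infinitely many prefixes $\sigma'$ at which $x_{\sigma'}\ne0$, and hence $\rho_{\sigma'}(t)=0$. By (4), $t\in A$.

**Step 2: the continuous case.** Fix a smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\max|\varphi|=1$. Let $\varphi_\sigma$ be its affine copies on disjoint intervals $I_\sigma\subset(0,1)$, and set $w_\sigma=\varphi_\sigma/\int\varphi_\sigma^2$.

The $w_\sigma$ have mean zero and a common $L^1$ norm. So $|x_\sigma(g)|$ is at most a constant times the oscillation of $g$ on $I_\sigma$, which gives (a). For (b), take $g_\omega=\sum_n2^{-\#(\omega|n)}\varphi_{\omega|n}$. The terms have disjoint supports and amplitudes tending to zero, so the sum is continuous and bounded by $1$.

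**Step 3: the integrable case.** Every word can be written uniquely as $\tau0^n$, where $\tau$ is empty or ends in $1$. Choose disjoint closed intervals $J_\tau\subset(0,1/2)$ that accumulate only at $0$. Give each an affine coordinate $v\in[-1,1]$. Let $\eta$ be smooth, equal to $1$ for $|v|\le1/2$ and to $0$ for $|v|\ge2/3$. On $J_\tau$, define
$$w_{\tau0^n}=\eta(2^nv),\qquad I_{\tau0^r}=\{2^{-r}/3\le v\le2^{-r}/2\},$$
and let $w_{\tau0^n}=0$ outside $J_\tau$. Then $w_{\tau0^n}=\mathbf 1\{n\le r\}$ on $I_{\tau0^r}$. Dominated convergence gives (a). For (b), let $\sigma_j$ be the longest prefix of $\omega$ with $j$ ones, and take
$$g_\omega=\sum_{j\ge0}2^{-j}\,\frac{\mathbf 1_{I_{\sigma_j}}}{|I_{\sigma_j}|}-4\cdot\mathbf 1_{(1/2,1)}.$$

In this case we add further conditions to (12). We require $g$ to be a.e. constant on each $I_\sigma$ and on $(1/2,1)$, and to vanish a.e. elsewhere. The closure of $\bigcup_\sigma I_\sigma$ adds only countably many points to it. So these conditions amount to countably many equations $\int ag=0$ with smooth $a$. Every $g_\omega$ satisfies them.

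Under these conditions, $x_\sigma-x_{\sigma0}=\int_{I_\sigma}g$. Hence, if all $x_\sigma$ vanish and $\int g=0$, then $g=0$ a.e.

**Step 4: the densities.** List all the equations as $\int a_j(t,\cdot)g=0$, $j\ge1$, with $a_j$ smooth. Let $Y$ be uniform on $[-2,2]$ and independent of $(D,Z)$. Give $(D,Z)$ the density
$$1+\sum_{j\ge1}\epsilon_j\cos(\pi jz)\,a_j(t,d),$$
where $\epsilon_j>0$ is so small that the $j$th term has $C^j$ norm at most $2^{-j-1}$. This density is positive and jointly smooth, and $D$ is uniform under it.

By orthogonality of the cosines, an integrable $g$ satisfies $\mathbb E[Y-g(D)\mid Z]=0$ if and only if $\int g=0$ and all the listed equations hold. Since $\theta=x_\emptyset(g)$, Step 1 gives $\Theta(P_t)=\{0\}$ for $t\notin A$. In case i), Step 3 also gives completeness for such $t$. For $t\in A$, multiples of $g_\omega$ give the remaining claims. ∎

### B.4. Proof of Theorem 3.3

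**Step 1: menus.** Choose distinct doses $d_\sigma\in(0,1/2)$, and affine maps $\Lambda_j$, $j\ge0$, of $[0,1)$ onto disjoint intervals in $(1/2,1)$. For $x=\sum_{n\ge0}x_n2^{-n-1}\in[0,1)$, let $x^{(n)}$ be $x$ with the digit $x_n$ flipped.

A *menu* is a list of three dose–outcome pairs, which may depend on $x$ and may coincide. For all words $\sigma$ and all $y\in\{0,1\}$, we use the following menus.

- (M0) Three copies of $(d_\emptyset,1)$.
- (M1) $(d_\sigma,0)$, $(d_{\sigma0},1)$, $(d_{\sigma1},1)$.
- (M2) $(d_\sigma,0)$, $(\Lambda_{\#\sigma}(x),y)$, $(\Lambda_{\#\sigma}(x^{(|\sigma|)}),y)$.
- (M3) Three copies of $(d_\sigma,0)$.

Enumerate the menus and give the $r$th one weight $2^{-r}$. Multiply the weight of each menu (M3) by $\rho_\sigma(t)$, and normalize.

The instrument consists of a menu drawn with these weights and an independent uniform $x$. Placing one copy of $[0,1)$ per menu on disjoint subintervals of $[0,1/2]$ makes $Z$ a scalar with a density. Given $Z$, the pair $(D,Y)$ equals $(1,0)$ with probability $1/2$, and each entry of the menu with probability $1/6$. This defines $P_t$. The family is continuous in total variation by dominated convergence.

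Call a measurable $f:[0,1]\to\{0,1\}$ *admissible* if, for $P_t$-a.e. $z$, some entry $(d,y)$ of the menu satisfies $f(d)=y$.

**Step 2: an admissible function exists if and only if $t\in A$.** Let $f$ be admissible. By (M0) and (M1), there is an $\omega$ with $f(d_{\omega|n})=1$ for all $n$. By (M3), $\rho_{\omega|n}(t)=0$ for all $n$, so $(t,\omega)\in C$.

Suppose $\omega$ has only $j$ ones. Then (M2) gives $f(\Lambda_j(x))\ne f(\Lambda_j(x^{(n)}))$ a.e., for all large $n$. But the maps $x\mapsto x^{(n)}$ preserve Lebesgue measure and converge uniformly to the identity. Approximating $f\circ\Lambda_j$ in $L^1$ by continuous functions shows that $\int|f(\Lambda_j(x))-f(\Lambda_j(x^{(n)}))|\,dx\to0$, a contradiction. So $\omega\in\Omega_\infty$ and $t\in A$.

Conversely, let $(t,\omega)\in C$ with $\omega\in\Omega_\infty$. Set $f(d_\sigma)=\mathbf 1\{\sigma\prec\omega\}$. Let $f(\Lambda_j(x))$ be the parity of $\sum x_n$, where the sum runs over the finitely many $n$ with $\#(\omega|n)=j$. Set $f=0$ elsewhere. This function is admissible.

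**Step 3: $\theta>0$ implies $t\in A$.** Consider any structure that generates $P_t$. By independence and Fubini's theorem, for a.e. $u$ and a.e. $z$, the pair $(h(z,u),g(h(z,u),u))$ is either $(1,0)$ or an entry of the menu. If $\theta>0$, some such $u$ has $g(1,u)=1$. For that $u$ the pair $(1,0)$ is impossible, so $g(\cdot,u)$ is admissible.

**Step 4: attainment.** Let $t\in A$ and $\theta\in[0,1/6]$. Take an admissible $f$ and redefine $f(1)=1$. Let $i^*(z)$ be the first entry of the menu that agrees with $f$. Let $U=(B,\xi,V)$ have independent components, with $B\sim\text{Bernoulli}(\theta)$, $\xi$ a fair coin and $V$ uniform.

An agent with $B=1$ has response function $f$ and takes the dose in entry $i^*(z)$. An agent with $B=0$ has outcome $0$ at dose $1$ and outcome $\xi$ at every other dose. She uses $V$ to draw entry $i$ with probability
$$r_i(z)=\frac{1/3-2\theta\,\mathbf 1\{i=i^*(z)\}}{1-\theta}.$$
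These numbers are non-negative and sum to at most one. If she draws an entry whose outcome equals $\xi$, she takes its dose. In all other cases she takes dose $1$.

Entry $i$ is then realized with probability $(1-\theta)r_i/2+\theta\mathbf 1\{i=i^*\}=1/6$. So this structure generates $(P_t,\theta)$. When $\theta=0$ the construction does not use $f$, so $0\in\Theta(P_t)$ for every $t$. This proves i).

**Step 5: compatibility.** Let $P_t'$ be the equal mixture of $P_t$ with the following law. The instrument is uniform on $(1/2,1]$. Independently of it, $(D,Y)$ equals $(1,1)$, $(0,0)$ and $(0,1)$ with probabilities $1/6$, $5/12$ and $5/12$.

Any structure that generates $P_t'$ has $\theta\ge1/6$, and it generates $P_t$ conditionally on $Z\le1/2$. So compatibility implies $t\in A$. If $t\in A$, use Step 4 with $\theta=1/6$, and set $D=B$ when $Z>1/2$. This proves ii).

For the last claim, take $A=A^*$. If the set of compatible laws were Borel, or of the stated form, then $[0,1]\setminus A^*$ would be analytic. This contradicts (F1) and Lemma 3.1. ∎

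## C. Characterization of the estimable cases

### C.1. Proof of Theorem 4.1

**Step 1: sufficiency.** The laws with density at most $\bar p$ form a compact subset of $\mathcal P$. On this subset, the expectation of a bounded measurable function is continuous in $P$, by $L^1$ approximation with continuous functions. For each $z$, the quantity
$$\mathbb E_P\big[(\mathbf 1\{Y\le g(D)\}-\tfrac12)\mathbf 1\{Z\le z\}\big]$$
is also $\bar p$-Lipschitz in $g\in L^1(\mu)$. Hence it is jointly continuous in $(P,g)$.

The part of $\Gamma$ that lies over $\mathcal D$ is therefore compact if $\mathcal G$ is compact, and σ-compact if $\mathcal G$ is σ-compact. Proposition 2.1 applies to it. By Lemma 2.1, all remaining implications follow from iii), which we now prove.

**Step 2: moments.** Let $H=[-1,1]^{\mathbb N}$, with the metric $\sum_{j\ge0}2^{-j}|x_j-x_j'|$. For $h\in\mathbb B$, put
$$m(h)=\Big(\int h^2,\ \int h,\ \int vh(v)\,dv,\ \int v^2h(v)\,dv,\ \dots\Big)\in H.$$
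Convergence of these coordinates is equivalent to weak convergence in $L^2$ together with convergence of norms, and hence to strong convergence. So $m$ is a homeomorphism onto its image.

The set $E=m(\mathcal G)$ is analytic. Since $H$ is compact, $E$ is closed if and only if $\mathcal G$ is compact, and $F_\sigma$ if and only if $\mathcal G$ is σ-compact.

**Step 3: a rapidly converging parametrization.** We construct $e:\Omega\to H$ such that
$$\operatorname{dist}(e(\omega),e(\omega'))\le2\cdot2^{-n^2}\quad\text{whenever }\omega|n=\omega'|n,\tag{13}$$
together with a compact $C\subseteq[0,1]\times\Omega$ such that
$$A=\{t:(t,\omega)\in C\text{ and }e(\omega)\in E\text{ for some }\omega\}.\tag{14}$$

Suppose first that $E$ is not closed and that $A=\bigcup_nA_n$ with $A_n$ closed. Choose $x_\infty\notin E$ and points $x_n\in E$ within $2^{-n^2}$ of it. Let $e(0^\infty)=x_\infty$, and let $e(\omega)=x_n$ if $0^n1\prec\omega$. Then (13) and (14) hold with
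$$C=([0,1]\times\{0^\infty\})\cup\bigcup_n\big(A_n\times\{0^n10^\infty\}\big).$$

Suppose next that $E$ is not $F_\sigma$ and that $A$ is analytic. Take $K$ from (F4), and enumerate $K\setminus E=\{k_0,k_1,\dots\}$. Recursively choose closed balls $B_\sigma$ of $K$, with centers in $K\setminus E$ and radii in $(0,2^{-|\sigma|^2}]$, such that:

- $B_{\sigma0}$ and $B_{\sigma1}$ are contained in $B_\sigma$;
- $B_{\sigma0}$ has the same center as $B_\sigma$;
- $B_{\sigma1}$ contains none of $k_0,\dots,k_{|\sigma|}$.

This is possible because $K\setminus E$ is dense in $K$ and $K$ has no isolated points. Let $e(\omega)$ be the single point of $\bigcap_nB_{\omega|n}$. If $\omega$ is eventually zero, $e(\omega)$ is a center and lies outside $E$. Otherwise it differs from every $k_j$ and lies in $E$. So (13) holds, and (14) holds with $C$ from (3).

**Step 4: smooth interpolation.** Let $\vartheta(\omega)=\frac12+\sum_n\omega_n3^{-n-1}\in[\frac12,1]$, and let $S_\sigma=\{\vartheta(\omega):\omega\succ\sigma\}$. The sets $S_\sigma$ with $|\sigma|=n$ are at distance at least $3^{-n}/2$ from each other and from $0$. So there are smooth functions $\eta_\sigma$ that equal $1$ on $S_\sigma$ and vanish at $0$ and on the other sets of the same level. Their $r$th derivatives can be taken to be $O(3^{rn})$, uniformly in $\sigma$.

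Fix $h_0\in\mathcal G$, and write $e_\sigma=e(\sigma0^\infty)$. Define, coordinatewise,
$$\psi=m(h_0)+(e_\emptyset-m(h_0))\,\eta_\emptyset+\sum_\sigma(e_{\sigma1}-e_\sigma)\,\eta_{\sigma1}.$$
Each coordinate of $\psi$ is $C^\infty$, by (13) and because $\sum_n2^n3^{rn}2^{-n^2}<\infty$ for every $r$. We have $\psi(0)=m(h_0)$. Since $e_{\sigma0}=e_\sigma$, the series telescopes at $\vartheta(\omega)$ and gives $\psi(\vartheta(\omega))=e(\omega)$.

**Step 5: the densities.** Let $\rho$ be a smooth function on $\mathbb R^2$ with zero set $([0,1]\times\{0\})\cup\{(t,\vartheta(\omega)):(t,\omega)\in C\}$. Consider the equations
$$\rho(t,g(1))=0,\qquad m(g|_{(0,1)})=\psi(g(1)).\tag{15}$$
They can be listed as $\int a_j(t,g(\cdot),\cdot)\,d\mu=0$, $j\ge1$, with $a_j$ smooth on each of the three pieces.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ at $\pm2$. Give $(D,Z)$ the law $\mu\otimes\lambda$, and set
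$$P_t[Y\le y\mid D=d,Z=z]=\frac{y+2}4+\chi(y)\sum_{j\ge1}\epsilon_j\cos(\pi jz)\,a_j(t,y,d).$$
Choose $\epsilon_j>0$ so that the $j$th term, including the factor $\chi$, has $C^j$ norm at most $2^{-j-3}$. The resulting density is smooth on each piece and lies in $[1/8,3/8]$.

By orthogonality, (1) holds if and only if (15) holds and $\int g\,d\mu=0$. The last condition only fixes $g(0)=-\frac12\big(g(1)+\int_0^1g\big)$, which lies in $[-1,1]$. Therefore
$$\Theta(P_t)=\{0\}\cup\{\vartheta(\omega):(t,\omega)\in C,\ e(\omega)\in E\}.$$
By (14), this family encodes $A$ with $c=1/2$. ∎

### C.2. The classes in Remark 4.1

The space $\mathbb B$ is complete and its compact subsets have empty interior. By Baire's theorem, it is not σ-compact.

The strictly increasing functions form a dense $G_\delta$ set with dense complement in the compact set of non-decreasing functions. Such a set is not $F_\sigma$, again by Baire's theorem. The same argument shows that $\Omega_\infty$ is not $F_\sigma$ in $\Omega$.

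Finally, let $\varphi\ne0$ be smooth, supported in $(1/2,1)$ and bounded by $1$. Put $c_n(\omega)=2^{-nk-\#(\omega|n)}$ if $k<\infty$, and $c_n(\omega)=2^{-n\#(\omega|n)}$ if $k=\infty$. The map $\omega\mapsto\sum_nc_n(\omega)\varphi(2^n\,\cdot)$ is continuous into $\mathbb B$, and the preimage of $C^k[0,1]$ under it is $\Omega_\infty$. So $\mathbb B\cap C^k[0,1]$ is not σ-compact. ∎

### C.3. Proof of Proposition 4.1

Represent the law of $G$ given $D$ by a probability measure $\nu$ on $[-1,1]\times[0,1]^2$ whose second marginal is Lebesgue measure. These measures form a weakly compact set. For a continuous density $p$, let
$$H_p(u,d,z)=\int\big(\mathbf 1\{y\le u\}-\tfrac12\big)\,p(y,d,z)\,dy.$$
The relaxed model requires $\int H_p(\cdot,\cdot,z)\,d\nu=0$ for all $z$. Its objective is $\int d_1u\,p_D(d)\,d\nu(u,d)$, where $p_D$ is the density of $D$.

For i), the $\ell$-Lipschitz densities are compact in the uniform norm, and both the constraint and the objective are jointly continuous in $(p,\nu)$. So the relaxed model has a compact $\Gamma$ over these densities, and Proposition 2.1 applies.

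For ii), let $\nu$ be optimal at $P$. When the marginal of $d$ is atomless, the measures carried by graphs of measurable functions of $d$ are weakly dense (Milgrom and Weber, 1985). By $L^1$ approximation, we can choose continuous $g_j$ with values in $[-1,1]$ whose graph measures converge to $\nu$.

Let $r_j(z)$ be the Lebesgue integral of $H_p(g_j(d),d,z)$ over $d$. By weak convergence, $r_j$ and $\nabla r_j$ tend to zero pointwise. By equicontinuity, they do so uniformly.

Let $\varphi$ be smooth and zero on $[-1,1]$, with integral $1$ over $[-2,-1]$ and $-1$ over $[1,2]$. For large $j$, the function $p_j=p-r_j(z)\varphi(y)$ is an $\ell$-Lipschitz density with the same $(D,Z)$-marginal as $p$. Since $H_{p_j}=H_p-r_j$, the function $g_j$ satisfies (1) under the corresponding law $P_j$.

Hence $P_j\in\mathcal D_\ell$ and $\liminf_j\beta(P_j)\ge\bar\beta(P)$. Also $P_j^n\to P^n$ in total variation. It follows that $P^n[U_n\ge\bar\beta(P)-\delta]\ge1-\alpha$ for every $\delta>0$. Letting $\delta\downarrow0$ completes the proof. ∎
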